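\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tW}{\widetilde W}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\allowdisplaybreaks
\title{Learning Directed Weighted Graphs from Infection Status Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn the directions and weights of the edges of a graph when each epidemic cascade reveals only which nodes were infected. No times are observed, and the source is hidden. Hoffmann and Caramanis recovered the undirected structure from such data, but needed noisy times to recover the weights. We show that times are unnecessary unless the graph contains an explicit combinatorial obstruction, which we call a \emph{ring}. The weights of any ring-free graph are determined by its cascades of size at most three. For triangle-free graphs this criterion is exact. For ring-free graphs with $N$ nodes and bounded degree, we give a polynomial-time algorithm that learns every weight to precision $\epsilon$ from $\OO(NL\log N/\epsilon^2)$ cascades. Here $L\le N$ measures the longest two-way path that can be entered only at its ends. A lower bound shows that this is optimal for every $L$, up to the logarithm. In particular, when $L$ is bounded, infection status is as informative as exact times, up to that same logarithm.
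\end{abstract}

\section{Introduction}
An epidemic carries information about the network on which it spreads. With exact times of infection, Netrapalli and Sanghavi \cite{NS} and Abrahao et al.\ \cite{ACKP} showed how to recover that network from repeated cascades. Time matters in these methods because it separates the event that $i$ infects $j$ from the event that $j$ infects $i$.

Recorded times are often unreliable. Hoffmann and Caramanis \cite{HC} therefore introduced two weaker observation models. In the \emph{limited-noise} setting, times are perturbed by i.i.d.\ noise of known distribution. There they learn the weights of trees and of bounded-degree graphs from $\OO(N^2\log N/\epsilon^2)$ cascades. In the \emph{extreme-noise} setting, only the final status of each node is seen. There they learn which pairs of nodes are adjacent, and leave the weights open. A solution in this second setting covers all finite timing errors at once, including unknown, dependent and adversarial ones.

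Other work without full timing information uses different data or has different goals. Amin et al.\ \cite{AHK} learn trees from final infected sets when the seeds are chosen or observed. Feng and Chen \cite{FC} study identifiability of weights with hidden causes, mainly on a known acyclic graph. Huang et al.\ \cite{Huang} and Wilinski and Lokhov \cite{WL} give methods for final or partial observations and evaluate them experimentally. Hoffmann et al.\ \cite{HBGC} learn mixtures of graphs, but observe who infected whom. Lalovic and Kiss \cite{LK} prove non-identifiability in the complementary model, where times are seen and identities are not. We know of no earlier guarantee for the directed weights in the extreme-noise setting, even on trees.

\subsection{Model}
\textbf{Propagation model:} We use the model of \cite{HC}. A directed graph $G$ on a set $V$ of $N\ge2$ nodes has weights $p_{ij}\in[p_{min},p_{max}]\subset(0,1)$ on its edges, and $p_{ij}=0$ elsewhere. A cascade starts at one uniformly random source. Each edge is \emph{live} independently with probability $p_{ij}$, and the infected set $I$ consists of the nodes reachable from the source along live edges \cite{KKT}.

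We write $i\to j$ if $p_{ij}>0$, and call $i$ a \emph{parent} of $j$. We write $i\sim j$ if $i\to j$ or $j\to i$. The unordered pair $ij$ is then a \emph{link}, either one-way or two-way. Degrees, distances, chords and triangles refer to links.

\textbf{Observation model:} We see $M$ independent copies of $I$, and nothing else.

\textbf{Learning task:} Given $\epsilon,\delta\in(0,1/2]$, estimate every $p_{ij}$ within $\epsilon$ with probability $1-\delta$. The constants $C,c$, and those hidden in $\OO(\cdot)$, depend only on $p_{min}$, $p_{max}$ and a bound $d$ on the degree. These three parameters are known.

\subsection{Why is it a hard problem?}
\subsubsection{Rings}
Give a cycle weight $a$ clockwise and weight $b$ counterclockwise. Every infected set is an arc of the cycle. Reflecting that arc shows that its probability does not change when $a$ and $b$ are exchanged. So some graphs cannot be learned. The following definition describes where such an ambiguity can occur. A walk is \emph{taut} if any two of its nodes that are two steps apart are distinct and non-adjacent.

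\begin{definition}
A nonempty set $R\subseteq V$ is a \emph{ring} if there is a set $H$ of edges of $G$ inside $R$, no two of them opposite, such that:
\begin{itemize}
\item[(R1)] $H$ connects $R$, and every node of $R$ is both a head and a tail in $H$;
\item[(R2)] every node outside $R$ is a parent of all of $R$ or of none of it;
\item[(R3)] no taut walk of at most three steps uses one edge of $H$ forward and another backward;
\item[(R4)] no node of $R$ has three pairwise non-adjacent parents in $R$.
\end{itemize}
\end{definition}

These conditions are restrictive. By (R1), acyclic graphs and bidirectional trees are ring-free. In a strongly connected graph, (R2) forces a ring to be all of $V$ or to lie among the children of one node. A single node with three pairwise non-adjacent parents excludes the first possibility. In a triangle-free graph, a ring is just a chordless directed cycle that no edge enters (Section \ref{sec:general}).

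\subsubsection{Corridors}
The ambiguity of the cycle survives approximately on a long path. Moreover, solving for one weight after another along a path can multiply the error at each step.

\begin{definition}
A \emph{corridor node} has exactly two parents, which are non-adjacent and are both its children. A \emph{corridor} is a connected component of the set of corridor nodes. Let $L$ be one plus the largest size of a corridor, with $L=1$ if there is none.
\end{definition}

In a ring-free graph, a corridor is a chordless two-way path $v_1,\dots,v_k$. Two-way links join its ends to nodes $v_0$ and $v_{k+1}$ that are not corridor nodes.

\subsection{Contributions}
All results are in the extreme-noise setting.
\begin{itemize}
\item We learn every ring-free graph of bounded degree in polynomial time from $\OO(NL\log(N/\delta)/\epsilon^2)$ cascades (Theorem \ref{thm:main}). For fixed $d,p_{min},p_{max}$, this never exceeds the order obtained in \cite{HC} \emph{with} times. It is smaller by a factor $N$ when $L$ is bounded.
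\item We show that $\Omega(NL/\epsilon^2)$ cascades are necessary (Theorem \ref{thm:lower}). With exact times, the complexity is $N/\epsilon^2$ up to a logarithm, by looking at the first step of each cascade. The price of losing all times is therefore the factor $L$.
\item We give a closed formula for the weights of trees of any degree (Section \ref{sec:tree}).
\item We prove that ring-free graphs of any degree are identifiable, and that the converse holds for triangle-free graphs (Section \ref{sec:general}).
\end{itemize}

Several tools have precedents. Canceling outside edges by taking ratios of small-cascade probabilities comes from \cite{HC}. Identity \eqref{eq:collider} plays the role that colliders play in causal discovery \cite{VP}. Three pairwise products at a star are also used in \cite{HBGC}. Identity \eqref{eq:block} is related to the final-size equations of Ball \cite{Ball}, and (R3) to the orientations studied by Skrien \cite{Skrien}. Our pruning step is arc consistency \cite{Mack}.

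\section{Learning bidirectional trees}\label{sec:tree}
Trees show where directional information comes from: every node is the source equally often. They also provide the lower bound.

\subsection{Tree weights}
\begin{proposition}\label{prop:tree}
Let $ij$ be a link of a tree, and let $A$ be the side containing $i$ when this link is removed. Then
$$p_{ij}=\frac{|A|-N\,\p(I\subseteq A)}{|A|-N\,\p(I\subseteq A\setminus\{i\})},$$
and the denominator is at least $1$.
\end{proposition}
\begin{proof}
Let $\pi\ge1$ be the expected number of nodes of $A$, including $i$, that reach $i$ along live edges. The denominator equals $\pi$. A cascade started in $A$ leaves $A$ exactly when it reaches $i$ and $(i,j)$ is live, so the numerator equals $\pi p_{ij}$.
\end{proof}

\begin{theorem}
The weights of a bidirectional tree of any degree can be learned in polynomial time from
$M\ge\max\left\{\frac{N\log(2N^2/\delta)}{p_{min}(1-p_{max})},\ \frac{8N^2}{\epsilon^2}\log\frac{16N}{\delta}\right\}$ cascades.
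\end{theorem}
\begin{proof}
By \cite[Theorem 1]{HC}, the first number of cascades suffices to recover the links from infection status with probability $1-\delta/2$. By Hoeffding's inequality, the second suffices to estimate the at most $4N$ probabilities in Proposition \ref{prop:tree} within $\epsilon/(4N)$, with probability $1-\delta/2$. Each ratio is then within $\epsilon$.
\end{proof}

\subsection{Lower bound}
\begin{theorem}\label{thm:lower}
Let $1\le L<N$ and $\epsilon\le(p_{max}-p_{min})/6$. Let $G$ be a two-way path with $L$ links, together with isolated nodes. Learning its weights with probability $2/3$ requires $M\ge cNL/\epsilon^2$ cascades, even if $G$ is known.
\end{theorem}
\begin{proof}
Number the path $1,\dots,n$ with $n=L+1$. Put $p_0=(p_{min}+p_{max})/2$ and $h_i=6\epsilon\min(i,n-i)/n$. Let $p_{i,i+1}=p_0+h_i$ and $p_{i+1,i}=p_0-h_i$, and define $p'$ with $-h$ in place of $h$. Some weight differs by at least $4\epsilon$. Let $P,P'$ be the two laws of $I$.

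Let $S$ be an interval of $s$ nodes. Then $P(S),P'(S)\le s\,p_{max}^{s-1}/N$. Also, $\log P(S)$ depends on at most $s+1$ of the $h_i$, and is $C$-Lipschitz in each. These $h_i$ are within $Cs\epsilon/n$ of a common value, which can be taken to be $0$ if $S$ contains an end of the path. If they all equaled that value, we would have $P(S)=P'(S)$, by reflection of $S$. Hence $|\log(P(S)/P'(S))|\le Cs^2\epsilon/n$, and
$$\sum_S\Big(\sqrt{P(S)}-\sqrt{P'(S)}\Big)^2\le\sum_{s\ge1}n\,\frac{s\,p_{max}^{s-1}}{N}\Big(\frac{Cs^2\epsilon}{n}\Big)^2=\OO\Big(\frac{\epsilon^2}{NL}\Big).$$
Squared Hellinger distance is subadditive over independent samples. So telling $P$ from $P'$ with probability $2/3$ takes $cNL/\epsilon^2$ samples.
\end{proof}

\section{Bounded-degree graphs}
The proof has two parts. We first show that a weighting which fits the data near a node is either very accurate there or wrong by a constant. We then show that errors of constant size can be detected unless there is a ring.

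\subsection{Estimators}
Put $q_{ij}=1-p_{ij}$, $y_{ij}=1/q_{ij}$ and $y(A\to B)=\prod_{i\in A,j\in B}y_{ij}$. Define
$$Q_i=N\,\p(I=\{i\})=\prod_kq_{ik},\qquad W(S)=\frac{N\,\p(I=S)}{\prod_{i\in S}Q_i}.$$
The estimators $\hat Q_i$ and $\hat W(S)$ use empirical frequencies in place of probabilities. Conditioning on the source gives $W(S)=\sum_{s\in S}W_s(S)$, where
$$W_s(S)=y(S\to S)\,\p(s\text{ reaches all of $S$ along live edges inside }S).$$
Thus $W(S)$ depends only on the weights inside $S$. Write $\tW_v=W-W_v$. For a link $ij$, put
$$f_{ij}=W_i(ij)=p_{ij}y_{ij}y_{ji},\qquad r_{ij}=\frac{f_{ij}}{W(ij)}=\frac{p_{ij}}{p_{ij}+p_{ji}},\qquad \psi_{ij}=2y_{ij}-1 .$$
A nonzero $r_{ij}$ exceeds $p_{min}/2$. Expanding the definitions gives
\begin{equation}\label{eq:pair}
\psi_{ij}\psi_{ji}=1+2W(ij),\qquad y_{ij}-y_{ji}=f_{ij}-f_{ji}.
\end{equation}
So $\psi_{ij}=x+\sqrt{x^2+1+2W(ij)}$ with $x=(2r_{ij}-1)W(ij)$. Hence $p_{ij}$ is a smooth function of $W(ij)$ and $r_{ij}$, and its derivative in $r_{ij}$ lies in $[c,C]$. Since $W(ij)$ is observable, one unknown per link remains.

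\begin{lemma}
If $b\notin S$ is adjacent to exactly one node $v$ of $S$, then
\begin{equation}\label{eq:pendant}
W(S)W(vb)-W(S\cup\{b\})=f_{bv}\,\tW_v(S).
\end{equation}
In particular, for a taut walk $a,v,b$,
\begin{equation}\label{eq:collider}
W(avb)=W(av)W(bv)\,(1-r_{av}r_{bv}).
\end{equation}
Suppose $xvz$ is a triangle in which $b$ is adjacent only to $v$, with $x\to v$, $b\to v$ and $z\not\to v$. Then
\begin{equation}\label{eq:paw}
\frac{W(xvz)W(vb)-W(xvzb)}{W(xv)W(vb)-W(xvb)}=W(xz)(1+W(vz))+y_{zx}W(vz).
\end{equation}
Finally, let $K\subset V$, and let $I_s^K$ be the set infected from $s$ once $K$ is deleted. For every function $F$,
\begin{equation}\label{eq:block}
N\,\E\big[\one\{I\cap K=\emptyset\}\,y(I\to K)\,F(I)\big]=\sum_{s\notin K}\E F(I_s^K).
\end{equation}
\end{lemma}
\begin{proof}
Sources in $S$ contribute $W(S)f_{vb}$ to $W(S\cup\{b\})$, and the source $b$ contributes $f_{bv}W_v(S)$. This proves \eqref{eq:pendant} and \eqref{eq:collider}. The left side of \eqref{eq:paw} is therefore $\tW_v(xvz)/f_{xv}$. The sources $x$ and $z$ infect the triangle with probabilities $p_{xv}(p_{xz}+q_{xz}p_{vz})$ and $p_{zx}p_{xv}$, which gives \eqref{eq:paw}. In \eqref{eq:block}, the factor $y(I\to K)$ cancels the probability that no edge from $I$ to $K$ is live.
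\end{proof}

\subsection{Comparing two weightings}
Let $p'$ be a second weighting with the same links and with values in $\{0\}\cup[p_{min},p_{max}]$. Its directed graph $G'$ may differ from $G$. For $0<\eta\le1$, call $p'$ an \emph{$\eta$-match} if $|Q'_i-Q_i|\le\eta$ for all $i$, and $|W'(S)-W(S)|\le\eta$ whenever $|S|\le3$. Define the errors
$$\omega_{ij}=r_{ij}-r'_{ij}=-\omega_{ji},\qquad m(v)=\max_u|\omega_{uv}|,$$
with $\omega=0$ on non-adjacent pairs. By the discussion after \eqref{eq:pair}, $p_{ij}-p'_{ij}=\gamma\,\omega_{ij}+\OO(\eta)$ for some $\gamma\in[c,C]$. Throughout this subsection, $p'$ is an $\eta$-match.

\begin{lemma}
The errors obey three rules.
\begin{itemize}
\item[(A)] If $a,v,b$ is taut and $\omega_{av}\omega_{bv}\ge0$, then $\min(|\omega_{av}|,|\omega_{bv}|)\le C\eta$.
\item[(B)] If $b\to v$, $u\sim v$, $u\ne b$ and $b\not\to u$, then $|\omega_{uv}|\le C(|\omega_{bu}|+|\omega_{bv}|+\eta)$.
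\item[(C)] If $|U|=\OO(1)$ and $|W'(S)-W(S)|\le\eta$ for all $S\subseteq U$, then $\sum_{i\in U,k\notin U}\gamma_{ik}\omega_{ik}=\OO(\eta)$ for some $\gamma_{ik}\in[c,C]$. This always applies when $U$ is a single node.
\end{itemize}
\end{lemma}
\begin{proof}
(A) Assume both errors are nonzero. By \eqref{eq:collider}, $r_{av}\omega_{bv}+r'_{bv}\omega_{av}=\OO(\eta)$. If both errors are positive then $r_{av}\ge c$, and if both are negative then $r'_{bv}\ge c$.

(B) Summing over the three sources, with $p_{bu}=0$, gives
\begin{equation}\label{eq:split}
W(buv)=y_{ub}y_{bv}y_{vb}\big[p_{bv}f_{vu}+p_{ub}p_{bv}y_{vu}+(1-q_{ub}q_{vb})W(uv)\big].
\end{equation}
With $W(uv)$ and the other links fixed, this increases in $r_{vu}$ with slope at least $c$. Replacing $p'$ by $p$ on $bu$ and $bv$ changes $W'(buv)$ by $\OO(|\omega_{bu}|+|\omega_{bv}|+\eta)$. The claim follows.

(C) Take $K=V\setminus U$ and $F=1$ in \eqref{eq:block}. This gives $\sum_{\emptyset\ne S\subseteq U}W(S)\,y(S\to K)\prod_{i\in S}Q_i=|U|$, and the same holds for $p'$. Subtracting,
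$$\sum_{S\subseteq U}N\,\p(I=S)\,\big[y(S\to K)-y'(S\to K)\big]=\OO(\eta).$$
Now apply the mean value theorem. All contributions to $\gamma_{ik}$ are nonnegative, and $S=\{i\}$ contributes at least $c$.
\end{proof}

For $\tau>0$, let $H_\tau=\{(i,j):\omega_{ij}>\tau\}$. Its elements are edges of $G$, and their reversals are edges of $G'$. A \emph{component} of $H_\tau$ is a connected component, ignoring directions, with at least two nodes.

\begin{lemma}\label{lem:ring}
There are constants $C_1,\Lambda>1$ such that, for $\tau\ge C_1\eta$, every component $R$ of $H_\tau$ satisfies (R3) and (R4). It satisfies (R1) if $m>\Lambda\tau$ throughout $R$. It is a ring if no link meeting $R$ has $|\omega|\in(\tau,\Lambda\tau]$.
\end{lemma}
\begin{proof}
Rule (A) gives (R3) for consecutive edges. Suppose $a,u,v,b$ is taut, and $\omega_{au},\omega_{bv}$ have the same sign and exceed $\tau$ in size. One of $\omega_{vu},\omega_{uv}$ weakly has that sign, so $\omega_{uv}=\OO(\eta)$ by (A). Since $u\to v$ or $v\to u$, rule (B) makes $\omega_{bv}$ or $\omega_{au}$ of size $\OO(\eta)$. This is a contradiction.

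For (R4), let $X$ be the set of common children of pairwise non-adjacent nodes $b_1,b_2,b_3$, and let $v\in X$. By (A), one of the $\omega_{b_lv}$ is $\OO(\eta)$, and by (B) all three are. Now let $|\omega_{uv}|>\tau$. Then $u$ is none of the $b_l$, and by (B) it is adjacent to each of them. By (A), some $\omega_{b_lu}$ is $\OO(\eta)$, and (B) forces $b_l\to u$. Then (B) shows that all three $\omega_{b_lu}$ are $\OO(\eta)$, and hence that $u\in X$. So a component that meets $X$ lies in $X$, and cannot contain $b_1$.

If $m(v)>\Lambda\tau$, rule (C) with $U=\{v\}$ shows that $v$ is both a head and a tail. This gives (R1). Under the last hypothesis, every edge of $H_\tau$ in $R$ has error above $\Lambda\tau$, so (R1) holds. Links leaving $R$ have error at most $\tau$. By (B), an outside parent of one end of such an edge is then a parent of the other end. This gives (R2).
\end{proof}

\begin{lemma}\label{lem:parent}
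Let $G$ be ring-free and $b\to v$. If $m(v)\ge C\eta$, then $b$ and $v$ lie in one component of $H_{c\,m(v)}$. In particular, $m(v)=\OO(m(b)+\eta)$ always holds.
\end{lemma}
\begin{proof}
Let $X$ be the set of children of $b$. At most $d^2$ links meet $X$. By pigeonhole, there is $\tau\in[\Lambda^{-d^2-2}m(v),m(v))$ such that none of them has $|\omega|\in(\tau,\Lambda\tau]$. Let $R$ be the component of $v$ in $H_\tau$. If $b\notin R$, then $|\omega_{bu}|\le\tau$ for all $u\in R$. Applying (B) along the edges of $R$ gives $R\subseteq X$. So $R$ is a ring by Lemma \ref{lem:ring}, a contradiction.
\end{proof}

\begin{proposition}\label{prop:gap}
Let $G$ be ring-free. There is a constant $C_2$ such that, if every node has $m=0$ or $m\ge C_2\eta$, then every node has $m=0$.
\end{proposition}
\begin{proof}
Otherwise $H_{C_1\eta}$ has a component $R$, and $m\ge C_2\eta$ on $R$. For large $C_2$, Lemma \ref{lem:ring} gives (R1), (R3) and (R4). By Lemma \ref{lem:parent}, $R$ contains all parents of its nodes, which gives (R2).
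\end{proof}

\subsection{Outside corridors}
Let $B_v$ be the ball of radius $20d$ around $v$. A \emph{local $\eta$-match at $v$} is a weighting, as above, of the links meeting $B_v$, with $|Q'_i-Q_i|\le\eta$ for all $i\in B_v$ and $|W'(S)-W(S)|\le\eta$ for all $S\subseteq B_v$. The proofs of the rules and of Lemmas \ref{lem:ring} and \ref{lem:parent} use only nodes within distance three of the nodes concerned. They therefore apply to local matches, away from the boundary of the ball.

The next lemma says that a small error cannot pass an edge that enters a path from the side. It is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:side}
For every $\gamma>0$ there is $c_\gamma>0$ with the following property. Let $v_0,\dots,v_k$, with $k\le2d$, be a chordless path of two-way links. Let $z$ be a node off the path that is a parent of an inner node and is adjacent to neither end. Suppose that $|\omega|\le\mu$ on all links among these nodes, where $0<\mu\le c_\gamma$. Suppose also that $|W'(S)-W(S)|\le c_\gamma\mu$ for all sets $S$ of these nodes. Then $|\omega|<\gamma\mu$ on every link of the path.
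\end{lemma}

\begin{proposition}\label{prop:rigid}
Let $G$ be ring-free, and let $v$ be a node that is not a corridor node. Every local $\eta$-match at $v$ has $m(v)\le C\eta$ or $m(v)\ge c$.
\end{proposition}
\begin{proof}
Suppose $C\eta<m(v)<c$. The constants $C',c'$ below do not depend on $C,c$, which are chosen last.

A link with $0<|\omega|<p_{min}/2$ is two-way. We may therefore apply Lemma \ref{lem:parent} step by step along any path of at most $13d$ links with nonzero errors that starts at $v$. Every node reached in this way has $m\le\mu:=C'm(v)$, and its links with nonzero errors are two-way.

Enlarge $\Lambda$ if necessary, in terms of the constants in rule (C) for subsets of $B_v$. By pigeonhole, choose $\tau\in[c'm(v),m(v))$ so that no link meeting $B_v$ has $|\omega|\in(\tau,\Lambda\tau]$. Call a link \emph{large} if $|\omega|>\tau$. In the rest of the proof, distances are measured along large links.

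\emph{Claim.} Let $w_0,\dots,w_n$ be a path of large links with no large chord, lying within distance $13d$ of $v$. For $2d\le t\le n-2d$, the node $w_t$ is a corridor node with parents $w_{t\pm1}$. In particular, it has no other large link.

To prove the claim, suppose $w_s\to w_t$ with $s+2\le t<n$. Neither $w_sw_t$ nor $w_sw_{t+1}$ is large, so (B) gives $w_s\to w_{t+1}$. Continuing to $w_n$ and using the degree bound, we get $t>n-d$. With the symmetric argument, no chord points into $w_d,\dots,w_{n-d}$. Now suppose that $w_t$, with $2d\le t\le n-2d$, has a parent $z$ off the path. Within $d$ steps on each side of $w_t$ there is a node not adjacent to $z$. Lemma \ref{lem:side} with $\gamma=c'/C'$ says that the links between these two nodes are not large. This contradiction proves the claim.

The component of $v$ is not a ring, so by Lemma \ref{lem:ring} it contains a shortest path $v=v_0,\dots,v_{13d}$. The claim applies to $v_{2d},\dots,v_{11d}$. Delete the link $v_{4d}v_{4d+1}$, and let $U$ be the set still reachable from $v_{4d}$ along large links. Reaching $v_{4d+1}$ now requires passing through $v_{11d}$, and so takes at least $7d$ steps.

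If all of $U$ were reached in fewer than $6d$ steps, exactly one large link would leave $U$. This contradicts (C). So there is a shortest path $v_{4d}=w_0,\dots,w_{6d}$ after the deletion. It avoids $v_{4d+1}$, and therefore has no large chord. By the claim, applied to both paths, we get $w_t=v_{4d-t}$ successively for $t=1,\dots,4d$, and $w_{4d}$ is a corridor node. But $w_{4d}=v$.
\end{proof}

\subsection{Inside corridors}
Fix a corridor $v_1,\dots,v_k$. Small errors can occur here, but they obey a conservation law.

\begin{lemma}\label{lem:corridor}
Let $d+3\le i\le k-d-2$, and let $p'$ be a local $\eta$-match at $v_i$ with $\eta\le c$. Then $v_i$ is a corridor node of $G'$, with the same parents as in $G$. Moreover,
$$\Phi_{v_{i-1}v_i}=\Phi_{v_iv_{i+1}}+\OO(\eta),$$
where $\Phi_{ab}=-\Phi_{ba}$ depends only on $p$ and $p'$ on the link $ab$, and $c|\omega_{ab}|\le|\Phi_{ab}|\le C|\omega_{ab}|$.
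\end{lemma}
\begin{proof}
By \eqref{eq:collider}, all edges of the corridor near $v_i$ are present in $G'$. Suppose $v_i$ has a further parent $z$ in $G'$. Take $s$ maximal such that $z\to v_i,\dots,v_s$ in $G'$. Then $s<i+d$, and $z$ is a parent of none of $v_s,v_{s+1},v_{s+2}$ in $G$. There are three cases.
\begin{itemize}
\item If $z\not\sim v_{s+1}$, then $r_{zv_s}r_{v_{s+1}v_s}$ is $0$ under $p$ and at least $c$ under $p'$.
\item If $z\sim v_{s+2}$, then $r_{v_sz}r_{v_{s+2}z}$ is $1$ under $p$ and at most $1-c$ under $p'$.
\item Otherwise \eqref{eq:paw} applies to both weightings with $(x,v,b)=(v_s,v_{s+1},v_{s+2})$. It gives $y'_{zv_s}=1+\OO(\eta)$.
\end{itemize}
The first two cases contradict \eqref{eq:collider}, and the third contradicts $p'_{zv_s}\ge p_{min}$.

For the second assertion, change $p'$ by $\OO(\eta)$ so that each link has the true $W$ and the same $r'$. Define
$$\Phi_{av}=\frac{\psi'_{av}-\psi_{av}}{1+\psi'_{av}/\psi_{va}}.$$
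By \eqref{eq:pair}, this is antisymmetric and has the order of $|\omega_{av}|$. Write $a,v,b$ for $v_{i-1},v_i,v_{i+1}$. Put $\kappa_a=(y'_{av}-1)/(y_{av}-1)$ and $\lambda_a=y_{va}/y'_{va}$, so that $\kappa_a/\lambda_a=r'_{av}/r_{av}$. Using \eqref{eq:pair} again,
$$\Phi_{av}=F(\kappa_a,\lambda_a),\qquad\text{where}\quad F(\kappa,\lambda)=\frac{(\kappa-1)(\lambda-1)}{\kappa-\lambda}=-F(1/\kappa,1/\lambda).$$
The other links at $v$ are one-way and unchanged. So the equation for $Q_v$ gives $\lambda_a\lambda_b=1+\OO(\eta)$, and then \eqref{eq:collider} gives $\kappa_a\kappa_b=1+\OO(\eta)$. If both errors are $\OO(\eta)$, there is nothing to prove. Otherwise, say $|\omega_{av}|\ge C\eta$. The numbers $|\kappa_a-1|$, $|\lambda_a-1|$ and $|\kappa_a-\lambda_a|$ all have the order of $|\omega_{av}|$. Thus $F$ has bounded gradient within $\OO(\eta)$ of $(\kappa_a,\lambda_a)$, and $\Phi_{av}+\Phi_{bv}=\OO(\eta)$.
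\end{proof}

Summing this law along the whole corridor would lose $L\eta$. To lose only $\sqrt L\,\eta$, we use one more statistic. A \emph{segment} is a set $U=\{v_i,\dots,v_j\}$ with $1<i<j<k$. With $K=\{v_{i-1},v_{j+1}\}$, put
$$T_U(p')=N\,\E\big[\one\{I\cap U\ne\emptyset,\ I\cap K=\emptyset\}\;y'(I\to K)\big].$$
The expectation is under the true law, and $\hat T_U$ denotes its empirical version. Only four weights of $p'$ appear, those of the edges entering $K$. On the event in question the source lies in $U$, so \eqref{eq:block} gives $T_U(p)=|U|$.

\subsection{Solving the system}
Put $\eta=\sqrt{N\log(N/\delta)/M}$. Below, $C_0$ is a large constant and $\theta<p_{min}$ is a small constant.

\begin{algorithm}[H]
\caption{Learn the weights from infection status.}\label{alg}
\begin{enumerate}
\item Declare $i\sim j$ if some cascade has $I=\{i,j\}$.
\item For each $v$, list the \emph{candidates at $v$}. These are the weightings of the links meeting $B_v$ that reproduce $\hat Q_i$ and $\hat W(S)$ within $C_0\eta$, for all $i\in B_v$ and $S\subseteq B_v$. Weights are $0$ or lie on a grid of mesh $\eta/N$ in $[p_{min},p_{max}]$, and every link has a nonzero weight.
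\item \emph{Certify} $v$ if all its candidates make it a corridor node with the same parents. Impose two kinds of constraints.
\begin{itemize}
\item Candidates at adjacent nodes must agree on their common links.
\item For each path $v_{i-1},\dots,v_{j+1}$ of certified nodes with $i<j$, the candidates at $v_i$ and $v_j$ must give $|\hat T_U-|U||\le C_0\sqrt{|U|}\,\eta$. They supply the weights entering $v_{i-1}$ and $v_{j+1}$ respectively.
\end{itemize}
Repeatedly delete any candidate that has no partner in some constraint.
\item For each node $v$ and each surviving candidate $\alpha_v$ at $v$, run a \emph{trial}. Start with $D=\{v\}$. While some $u\in D$ has a child $u'\notin D$ according to $\alpha_u$, add $u'$ to $D$, with any surviving candidate $\alpha_{u'}$ that agrees with $\alpha_u$. Define $\tilde p$ on each link meeting $D$ by using the candidate at one of its ends.
\item \emph{Accept} the trial if the following hold.
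\begin{itemize}
\item On every link inside $D$, the candidates at its two ends agree within $\theta$.
\item Every ancestor of $v$ under $\tilde p$ lies in $D$.
\item $\tilde p$ reproduces within $\theta$ every $\hat Q_i$ with $i\in D$, and every $\hat W(S)$ with $S$ connected, $|S|\le d+3$ and $|S\setminus D|\le1$.
\end{itemize}
For each link, output its weights from any accepted trial that covers it.
\end{enumerate}
\end{algorithm}

Let $\mathcal E$ be the following event: Step 1 is correct, all the $\hat Q_i$ and $\hat W(S)$ used are within $\OO(\eta)$ of the truth, and $|\hat T_U(p')-T_U(p')|=\OO(\sqrt{|U|}\,\eta)$ for all segments $U$ and all $p'$. In this subsection we assume that $\mathcal E$ holds, that $G$ is ring-free, and that $\sqrt L\,\eta$ is below a small enough constant.

Then the true weights, rounded to the grid, give candidates that are never deleted. In particular, certified nodes are true corridor nodes. Every candidate is a local $\OO(\eta)$-match. The \emph{error} of a candidate at $v$ means its value of $m(v)$.

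\begin{lemma}\label{lem:dichotomy}
Every surviving candidate is either \emph{good}, with error $\OO(\sqrt L\,\eta)$, or \emph{bad}, with error at least a constant $c_*$.
\end{lemma}
\begin{proof}
Outside corridors, this is Proposition \ref{prop:rigid}. Consider a candidate at a corridor node $v_j$, where by symmetry $j\le(k+1)/2$. Call two numbers \emph{comparable} if each is at most $C$ times the other plus $C\sqrt L\,\eta$. It suffices to find a surviving candidate at $v_0$ with comparable error. We reach it by passing to partners in a bounded number of stages. Let $t=\lceil C\log(2L)\rceil\ge d+4$.

If $j>t$, Lemma \ref{lem:corridor} certifies $v_{t-1},\dots,v_{j+1}$. Take a partner at $v_t$ for the constraint of $U=\{v_t,\dots,v_j\}$. Since $T_U(p)=|U|$, the mean value theorem gives
$$\gamma_1\omega_{v_tv_{t-1}}+\gamma_2\omega_{v_jv_{j+1}}+\gamma_3\omega_{v_{t-2}v_{t-1}}+\gamma_4\omega_{v_{j+2}v_{j+1}}=\OO(\sqrt L\,\eta),$$
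with nonnegative coefficients that we now bound. A cascade that avoids $K$ can reach $v_t$ or $v_j$ only by traveling along $U$. So $\gamma_1,\gamma_2\le C\sum_np_{max}^n$. Cascades of size one give $\gamma_1,\gamma_2\ge c$. To reach $v_{t-2}$ or $v_{j+2}$ from $U$ while avoiding $K$, a cascade must re-enter the corridor at an end. So $\gamma_3,\gamma_4\le CL\,p_{max}^{t-3}$, which is as small as we wish. By (B), the errors on consecutive corridor links bound each other up to a constant factor and $\OO(\eta)$. The last two terms are therefore absorbed by the first two. By Lemma \ref{lem:corridor}, only corridor links carry errors at $v_t$ and $v_j$. So the two candidates have comparable errors.

Next, move one node at a time down to $v_{d+3}$, unless we are already past it. This takes at most $t$ steps. By Lemma \ref{lem:corridor}, $\Phi$ changes by $\OO(t\eta)=\OO(\sqrt L\,\eta)$ in total, so the errors remain comparable.

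At most $d+3$ steps remain. Each crosses a two-way link, so it preserves comparability by Lemma \ref{lem:parent}.
\end{proof}

\begin{lemma}\label{lem:good}
A trial started from a good candidate gives $\tilde p=p+\OO(\sqrt L\,\eta)$ on the links it covers. Every link is covered by an accepted trial.
\end{lemma}
\begin{proof}
A good candidate at $u$ has the true directions on all links at $u$. By Lemma \ref{lem:parent}, its error at a child of $u$ is below $c_*$, so the candidate chosen there is also good. By induction, all chosen candidates are good, and $D$ consists of $v$ and its true descendants. The trial is accepted if $v$ lies in a strongly connected component that no edge enters. Every node is reachable from such a $v$.
\end{proof}

\begin{lemma}\label{lem:bad}
A trial started from a bad candidate is rejected.
\end{lemma}
\begin{proof}
Suppose it is accepted, and measure errors with $p'=\tilde p$. Every node of $D$ has $m=\OO(\theta)$ or $m\ge c_*/2$. Call the latter nodes bad; they include $v$. The rules (A)--(C) hold with $\OO(\theta)$ in place of $\eta$, on the sets tested in Step 5. Let $H=H_{C\theta}$ on the links meeting $D$, with $C$ so large that every node of $D$ touched by $H$ is bad.

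By (C), every bad node is the tail of an edge of $H$. The head of that edge is one of its parents under $\tilde p$. So following $H$ forward from $v$, we stay among the ancestors of $v$, which lie in $D$. We arrive at a strongly connected set $Z$ of $H$, made of bad nodes, which no edge of $H$ leaves. Every neighbor of $Z$ is a parent or a child of a node of $Z$ under $\tilde p$, and so lies in $D$.

We claim that there is a nonempty set $R\subseteq D$ of bad nodes such that all links leaving $R$ have error $\OO(\theta)$. If $|Z|\le d$, take $R=Z$. The errors on links leaving $Z$ are at most $C\theta$, so by (C) they are also at least $-\OO(\theta)$.

If $|Z|>d$, take the component of $H$ containing $Z$. It is enough to show that it stays within distance one of $Z$. Let $u\notin Z$ be adjacent to $Z$, and let $uu'$ be an edge of $H$ in either direction. The neighbors of $u$ in $Z$ form a nonempty proper subset of $Z$. By strong connectivity, $H$ has edges inside $Z$ both entering and leaving this subset. So we can choose $z,z'\in Z$, joined in $H$, such that $z\sim u$, $z'\not\sim u$, and $\omega_{zz'}$ has the sign of $\omega_{uu'}$. The proof of (R3) in Lemma \ref{lem:ring} shows that the walk $u',u,z,z'$ is not taut; it uses only the tested triples $u'uz$ and $uzz'$. Hence $u'=z$ or $u'\sim z$. This proves the claim.

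Let $p^*$ equal $\tilde p$ inside $R$ and $p$ elsewhere. Then $p^*=\tilde p+\OO(\theta)$ on all links meeting $R$. Consider a set of at most three nodes. If it has at most one node in $R$, then $p^*=p$ on it. Otherwise all its links meet $R$. It follows that $p^*$ is an $\OO(\theta)$-match. Its errors are at least $c_*/2$ on $R$ and $0$ elsewhere. For small $\theta$, this contradicts Proposition \ref{prop:gap}.
\end{proof}

\subsection{Sample complexity}
\begin{theorem}\label{thm:main}
Fix $d$, $p_{min}$ and $p_{max}$. Let $G$ be a ring-free graph of degree at most $d$. In the extreme-noise setting, given
$$M\ge C\,\frac{NL}{\epsilon^2}\log\frac N\delta$$
cascades, Algorithm \ref{alg} learns every weight within $\epsilon$ with probability at least $1-\delta$. It does not need to know $L$, and it runs in time polynomial in $N$ and $M$.
\end{theorem}
\begin{proof}
The event $I=\{i,j\}$ has probability at least $c/N$ if $i\sim j$, and $0$ otherwise. So Step 1 succeeds with probability $1-\delta/2$.

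Each $\hat Q_i$ and $\hat W(S)$ is a function of the frequencies of $\OO(1)$ events, each of probability $\OO(1/N)$. Each $\hat T_U(p')$ is $N$ times a bounded combination of the frequencies of $16$ events. These events do not depend on $p'$, and have probability at most $|U|/N$. There are $\OO(N^2)$ events in all. By Bernstein's inequality and a union bound, with probability $1-\delta/2$, each of them with probability bound $n/N$ is estimated within $\OO(\sqrt n\,\eta/N)$. Since $Q_i\ge c$, the event $\mathcal E$ follows.

Lemmas \ref{lem:dichotomy}--\ref{lem:bad} now bound the error of the output by $\OO(\sqrt L\,\eta)$, which is at most $\epsilon$ for large $C$. Each list has $(N/\eta)^{\OO(1)}$ candidates and there are $\OO(N^2)$ constraints, so all steps take polynomial time.
\end{proof}

\section{General graphs}\label{sec:general}
Without a degree bound, small cascades may be exponentially rare, but identifiability persists. In this section, weights are arbitrary numbers in $[0,1)$. A weighting is \emph{identifiable} if no other weighting, on any graph with the same nodes, gives the same law of $I$.

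\begin{theorem}\label{thm:id}
Every weighting of a ring-free graph is identifiable. It is determined by the probabilities $\p(I=S)$ with $|S|\le3$.
\end{theorem}
\begin{proof}
Let $p'$ give the same probabilities. The sets of size two show that it has the same links. Take $d=N$, and choose $p_{min},p_{max}$ to bracket all positive entries of $p$ and $p'$. Then $p'$ is an $\eta$-match for every $\eta>0$. Proposition \ref{prop:gap} with small $\eta$ gives $r'=r$, and \eqref{eq:pair} gives $p'=p$.
\end{proof}

A \emph{closed cycle} is a chordless directed cycle of length at least three that no edge enters from outside. Its links may be two-way. Every closed cycle is a ring.

\begin{proposition}\label{prop:cycle}
Every graph with a closed cycle has a weighting that is not identifiable.
\end{proposition}
\begin{proof}
Index the cycle so that $i\to i+1$. Put $k_i=1/4$ if $i+1\to i$, and $k_i=0$ otherwise. Define
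$$X_i=\frac{1-k_i}{1-k_{i+1}(2-k_i)},\qquad Y_i=\frac{1-k_{i+1}}{1-k_i(2-k_{i+1})},$$
$$y_{i,i+1}=1+X_i,\quad y_{i+1,i}=1+k_iY_i,\qquad y'_{i,i+1}=1+k_{i+1}X_i,\quad y'_{i+1,i}=1+Y_i .$$
Substitution shows that $\psi_{i,i+1}\psi_{i+1,i}$ and $(y_{i-1,i}-1)(y_{i+1,i}-1)$ are the same for both weightings. It also gives $y_{i,i+1}/y'_{i,i+1}=y'_{i,i-1}/y_{i,i-1}=2-k_i$. So, on the cycle alone, the two weightings have the same $Q_i$, $W(i,i+1)$ and $f_{i-1,i}f_{i+1,i}$. For proper arcs, \eqref{eq:pendant} reads
$$W([a,i+1])=W([a,i])\,W(i,i+1)-W([a,i-1])\,f_{i-1,i}f_{i+1,i}.$$
Hence all proper arcs have the same probability under both weightings, and so does the whole cycle.

Give the remaining edges of $G$ any common weights. No edge enters the cycle, so the rest of a cascade depends on the cycle only through its infected nodes. The two laws of $I$ therefore agree.
\end{proof}

\begin{theorem}
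For a triangle-free graph, the following are equivalent: every weighting is identifiable; there is no closed cycle; there is no ring.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:id} and Proposition \ref{prop:cycle}, it remains to show that every ring is a closed cycle. By (R1) and (R3), each of its nodes has exactly one incoming and one outgoing edge in $H$. So $H$ is a directed cycle. Write $u^+$ for the successor of $u$. A chord $uv$ would give a taut walk $u^+,u,v,v^+$ that violates (R3). An entering edge would create a triangle, by (R2).
\end{proof}

\section{Discussion and Future work}
Infection status determines the directions and weights of every ring-free graph. In bounded degree they can be learned efficiently, and the worst-case cost of having no times is the length of the longest corridor.

Three limitations remain. First, the constant and the running-time exponent in Theorem \ref{thm:main} grow very quickly with $d$, and Lemma \ref{lem:side} obtains its constant by compactness. The algorithm is not meant to be practical. Second, we do not claim that every ring in a graph with triangles carries a non-identifiable weighting. It is also open whether generic weightings of rings with more than three nodes are identifiable. Third, rule (C) relies on the uniform source. It would be interesting to allow an unknown source distribution, or errors in the reported status.

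\appendix
\section{Paths with a side entrance}\label{app}
We prove Lemma \ref{lem:side}.

\subsection{Linearizing the system}
Suppose the lemma fails for some $\gamma$, along a sequence with $c_\gamma\to0$. For small $\mu$, the weightings $p$ and $p'$ have the same edges. Pass to a subsequence on which the graph on $v_0,\dots,v_k,z$ is fixed, $p$ converges, and $(p'-p)/\mu$ converges to a direction $\dot p$. A dot denotes the derivative in this direction. Then $\dot p$ vanishes on absent edges, $\dot W(S)=0$ for every $S$, and some link of the path moves. We show that this is impossible.

Say that $X$ has \emph{rate} $a$ if $\dot X=aX$. One-way links do not move. By \eqref{eq:pair}, $\dot y_{ij}$ has the sign of $\dot f_{ij}=-\dot f_{ji}$. By \eqref{eq:collider}, all the $\dot f_{v_iv_{i+1}}$ have the same sign, which we take to be positive. Shorten the path so that $z$ is adjacent to exactly its inner nodes, and is still a parent of one of them. Put $g=v_1$ and $h=v_{k-1}$.

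Let $b>0$ be the rate of $f_{v_0g}$, and let $-a<0$ be the rate of $f_{v_kh}$. For sets $S\subseteq\{v_1,\dots,v_{k-1},z\}$ that contain the indicated nodes,
\begin{equation}\label{eq:rates}
\tW_g(S)\text{ has rate }-b,\qquad \tW_h(S)\text{ has rate }a,\qquad (W-W_g-W_h)(S)\text{ has rate }a-b\ \text{ if }g\ne h.
\end{equation}
The first two statements follow from \eqref{eq:pendant}. For the third, $\tW_h(S\cup\{v_0\})$ also has rate $a$ by \eqref{eq:pendant}, and it equals $W(v_0g)\tW_h(S)-f_{v_0g}(W-W_g-W_h)(S)$.

We also need formulas for a triangle $T_v=\{v,1,2\}$. Put $s=y_{12}$, $t=y_{21}$ and $w=W(12)=2st-s-t$. Then $f_{12}=t(s-1)$ and $f_{21}=s(t-1)$. Define
$$\Gamma_v=f_{1v}f_{2v}+f_{1v}y_{v2}+f_{2v}y_{v1},\qquad \xi_v=tf_{1v}f_{v2},\qquad\chi_v=sf_{2v}f_{v1}.$$
The source $1$ infects $T_v$ with probability $p_{12}(1-q_{1v}q_{2v})+q_{12}p_{1v}p_{v2}$. The source $v$ does so with probability $p_{v1}p_{v2}+p_{v1}q_{v2}p_{12}+q_{v1}p_{v2}p_{21}$. Hence
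\begin{equation}\label{eq:tri}
\tW_v(T_v)=w\Gamma_v+\xi_v+\chi_v,\qquad W_v(T_v)=stf_{v1}f_{v2}+f_{12}f_{v1}y_{2v}+f_{21}f_{v2}y_{1v}.
\end{equation}

\subsection{Reducing to one configuration}
\textbf{Case $k=2$.} Here $g=h$. The quantity $f_{zg}>0$ has both rate $a$ and rate $-b$, which is impossible.

\textbf{Case $k=3$.} Rename $g,z,h$ as $1,2,3$, and put $Y=y_{13}y_{31}=f_{13}+y_{31}=f_{31}+y_{13}$. The quantities $f_{13},f_{23},\tW_3(123)$ have rate $a$, and $f_{31},f_{21},\tW_1(123)$ have rate $-b$. By \eqref{eq:tri},
\begin{align*}
f_{13}\big[W(12)y_{32}+y_{21}f_{32}\big]^{\boldsymbol\cdot}+f_{23}\big[W(12)Y+y_{12}f_{31}\big]^{\boldsymbol\cdot}&=0,\\
f_{31}\big[W(23)y_{12}+y_{23}f_{12}\big]^{\boldsymbol\cdot}+f_{21}\big[W(23)Y+y_{32}f_{13}\big]^{\boldsymbol\cdot}&=0.
\end{align*}
Take $W(23)f_{21}$ times the first line minus $W(12)f_{23}$ times the second. The terms in $\dot Y$ cancel, leaving
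\begin{align*}
0={}&W(12)f_{21}f_{13}f_{32}\,\dot y_{32}-W(23)f_{23}f_{31}f_{12}\,\dot y_{12}+W(23)f_{21}f_{13}(y_{21}f_{32})^{\boldsymbol\cdot}\\
&-W(12)f_{23}f_{31}(y_{23}f_{12})^{\boldsymbol\cdot}-f_{21}f_{23}\big(W(23)y_{12}+W(12)y_{32}\big)\dot f_{13}.
\end{align*}
Since $\dot f_{ij}\ge0$ for $i<j$, all five terms are nonpositive. At least one of $f_{21},f_{23}$ is positive. If both are, the fifth term is negative. If only $f_{21}$ is, the third term is negative. If only $f_{23}$ is, the fourth is. This is a contradiction.

\textbf{Case $k\ge4$.} Now $g\not\sim h$, so $f_{gz}f_{hz}$ is stationary. That is, $bf_{zg}f_{hz}=af_{zh}f_{gz}$. If $z\to h$, then the link $zh$ moves and is therefore two-way. The equation then forces $z\to g$. By symmetry, either $z$ is a parent of neither $g$ nor $h$, or both links $zg$ and $zh$ are two-way.

Suppose $z$ is a parent of neither, and let $v_j$ be its last child on the path. The link $zv_j$ does not move. This follows from \eqref{eq:collider} for $v_j,z,v_{j+2}$ if $j<k-2$, and from \eqref{eq:paw} if $j=k-2$. The one-way link $zv_{j+1}$ does not move either. By \eqref{eq:split}, neither does $v_jv_{j+1}$, a contradiction.

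Suppose both links are two-way. If $k\ge5$, apply the case $k=3$ to the path $v_0,g,z,h$ with side node $v_2$. Only $k=4$ remains.

\subsection{Two triangles on a common link}
Rename $v_2,z$ as $1,2$, and put $\Delta=\{g,1,2,h\}$. The four links from $\{1,2\}$ to $\{g,h\}$ are two-way. For the sources $1$ and $2$, condition on whether the edge to the other one is live. For sources in $T_g$, condition on the set reached without using $h$. This gives
\begin{align}
W_1(\Delta)+W_2(\Delta)&=w\Gamma_g\Gamma_h+(\xi_g+\chi_g)\Gamma_h+(\xi_h+\chi_h)\Gamma_g-\xi_g\xi_h/t-\chi_g\chi_h/s,\label{eq:d1}\\
\tW_h(\Delta)&=W(T_g)\Gamma_h+\xi_h\big(y_{g1}f_{2g}+W(1g)y_{2g}\big)+\chi_h\big(y_{g2}f_{1g}+W(2g)y_{1g}\big).\label{eq:d2}
\end{align}

For $j=1,2$, let $\mu_j>0$ be the rate of $f_{gj}$. By \eqref{eq:collider}, $f_{hj}$ has rate $-\mu_j$. So $\Omega=f_{g1}f_{g2}f_{h1}f_{h2}$ is stationary. The ratios $\zeta_j=f_{jg}/f_{gj}$ and $\zeta^*_j=f_{jh}/f_{hj}$ have values $\mu_j/b$ and $\mu_j/a$, and rates $-b-\mu_j$ and $a+\mu_j$. Put
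$$A_j=\frac{y_{jg}}{f_{gj}},\qquad B_j=\frac{y_{gj}}{f_{gj}}=1+A_j-\zeta_j>0,\qquad \phi_j=\frac{2\psi_{jg}}{\psi_{jg}+\psi_{gj}}\in(0,2),\qquad E=A_2-A_1 .$$
By \eqref{eq:pair}, we have $\dot y_{jg}=\phi_j\dot f_{jg}$ and $\dot y_{gj}=(2-\phi_j)\dot f_{gj}$. Hence $\dot A_j=-\mu_j(A_j+\phi_j)$. Put $\bar s=2s-1$ and $\bar t=2t-1$. Then $\dot s=\bar s\nu$ and $\dot t=-\bar t\nu$ for some $\nu$.

Exchanging $g$ with $h$ and $\dot p$ with $-\dot p$ preserves this setup. This \emph{mirror} fixes $s,t,\mu_1,\mu_2$ and changes the sign of $\nu$. Let $\bar\phi_j$ be the average of $\phi_j$ and its mirror value. We now draw four consequences of \eqref{eq:rates}.

\emph{First,} $\tW_g(T_g)$ has rate $-b$. Differentiating \eqref{eq:tri} and dividing by $bf_{1g}f_{2g}$ gives
$$w(3-\phi_1-\phi_2)+s+t+\nu\,(\bar s/\mu_1-\bar t/\mu_2)=0.$$
Averaging with the mirror equation gives $\bar\phi_1+\bar\phi_2=3+(s+t)/w$. Each $\bar\phi_j$ is below $2$, so
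\begin{equation}\label{eq:phi}
w\bar\phi_j>w+s+t=2st\qquad(j=1,2).
\end{equation}

\emph{Second,} $\dot W_g(T_g)=b\,\tW_g(T_g)$. By \eqref{eq:tri},
$$\frac{W_g(T_g)}{f_{g1}f_{g2}}=st+f_{12}A_2+f_{21}A_1,\qquad\frac{\tW_g(T_g)}{f_{g1}f_{g2}}=w(\zeta_1\zeta_2+\zeta_1B_2+\zeta_2B_1)+t\zeta_1+s\zeta_2 .$$
Using $(st)^{\boldsymbol\cdot}=(s-t)\nu$ and $\dot f_{12}=(s+t-1)\nu$, this becomes
\begin{equation}\label{eq:F}
\nu\,\big[s-t+(s+t-1)E\big]=F,\qquad F:=\mu_1f_{21}(B_2+\phi_1)+\mu_2f_{12}(B_1+\phi_2)>0 .
\end{equation}
In particular, $\nu\ne0$.

\emph{Third,} $\Pi:=\tW_g(T_g)\tW_h(T_h)-w\,(W_1(\Delta)+W_2(\Delta))$ has rate $a-b$. By \eqref{eq:d1},
$$\Pi/\Omega=(t\zeta_1+s\zeta_2)(t\zeta_1^*+s\zeta_2^*)+w\,(t\zeta_1\zeta_1^*+s\zeta_2\zeta_2^*).$$
The motion of the $\zeta_j$ and $\zeta_j^*$ alone already produces the rate $a-b$. So the motion of $s$ and $t$ contributes nothing. Since $\nu\ne0$,
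$$2(t\mu_1+s\mu_2)(\bar s\mu_2-\bar t\mu_1)+w\,(\bar s\mu_2^2-\bar t\mu_1^2)=0.$$
The left side is positive if $s>t$ and $\mu_2>\mu_1$, and negative if both inequalities are reversed. Therefore
\begin{equation}\label{eq:sign}
(s-t)(\mu_1-\mu_2)\ge0 .
\end{equation}

\emph{Fourth,} $w\tW_h(\Delta)-W(T_g)\tW_h(T_h)$ has rate $a$. By \eqref{eq:tri} and \eqref{eq:d2}, it equals $\Omega\Theta-\Pi$, where
$$\Theta=st\,\big\{\zeta_1^*[(t-1)E-t]-\zeta_2^*[(s-1)E+s]\big\}.$$
Hence $\dot\Theta-a\Theta+b\,\Pi/\Omega=0$. Put
$$J_0=(t-1)\mu_1-(s-1)\mu_2,\qquad J_1=\bar t\mu_1+\bar s\mu_2-(1/t-1/s)J_0 .$$
Below, $J_2$ and $J_3$ denote functions of $s,t,\mu_1,\mu_2$ only. Multiplying the last equation by $a/(st)$ gives
$$\mu_1^2[(t-1)E-t]-\mu_2^2[(s-1)E+s]+J_0\dot E-\nu J_1E+\nu J_2+\bar t\mu_1^2+\bar s\mu_2^2+2\mu_1\mu_2=0 .$$
Substitute $\dot E=\mu_1(A_1+\phi_1)-\mu_2(A_2+\phi_2)$ and $A_j=B_j-1+\mu_j/b$, and eliminate $\nu E$ by \eqref{eq:F}. We obtain
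\begin{align*}
0={}&(t-1)\mu_1(\mu_1-\mu_2)B_2+(s-1)\mu_2(\mu_2-\mu_1)B_1-\frac{\mu_1\mu_2}{b}(s-t)(\mu_1-\mu_2)\\
&+J_0(\mu_1\phi_1-\mu_2\phi_2)+(s+t)\mu_1\mu_2-\frac{J_1}{s+t-1}F+\nu J_3 .
\end{align*}
The coefficient of $\mu_1$ in $J_1$ is $2t-2+1/t+(t-1)/s$, which is at least $(s+t-1)/s$. The symmetric bound holds for $\mu_2$. So the right side can only increase if we replace $J_1/(s+t-1)$ by $\mu_1/s+\mu_2/t$. After this replacement, the coefficients of $B_1$ and $B_2$ are nonpositive. Those of $\phi_1$ and $\phi_2$ are $-\mu_1\mu_2w/t$ and $-\mu_1\mu_2w/s$. The term in $1/b$ is nonpositive by \eqref{eq:sign}. Thus
$$0\le\mu_1\mu_2\,\big(s+t-w\phi_1/t-w\phi_2/s\big)+\nu J_3 .$$
Average this with its mirror inequality. The term $\nu J_3$ cancels, and \eqref{eq:phi} gives
$$0\le s+t-w\bar\phi_1/t-w\bar\phi_2/s<-(s+t).$$
This contradiction proves Lemma \ref{lem:side}. \qed

\end{document}
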